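\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\mm}{\mathsf m}
\newcommand{\pp}{\mathsf p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\title{The Bayesian Learning Curve of Shaped Deep MLPs\\ at Large Effective Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A basic question in deep learning theory is when a network learns more than a kernel. For shaped MLPs with depth $L$, width $N$ and input dimension $N_0$, Bayesian inference from $P$ samples is a kernel method to first order in the effective depth $LP/N$. We solve the problem at large effective depth, for isotropic inputs labeled by a network drawn from the prior. In the joint limit $N/L\ll N_0\ll P\ll\min\{(N/L)^3,N\}$ we prove exact formulas for the test error and the evidence, for ReLU and for a class of smooth activations. They depend on the four sizes only through $\alpha=LP/(NN_0)$. Non-linear features are learned exactly when $\alpha$ exceeds an explicit threshold. The error then approaches a plateau like $C\alpha^{-1/2}$, with an explicit $C$. Depth creates this power law, since neither the inputs nor the weights contain one. For smooth activations the error vanishes once $P\gg (N/L)^3+NN_0/L$. All of this can happen with $N_0^{3/2+\eps}$ samples, while no kernel method improves on linear regression with $o(N_0^2)$ samples.
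\end{abstract}

\section{Introduction}
At infinite width and fixed depth, a Bayesian neural network is a Gaussian process, and its features do not depend on the data. Growing the depth together with the width is one way to leave this regime. For linear networks, and for non-linear networks with shaped activations, the size of the departure is measured by the effective depth $\tau=LP/N$ \cite{HZ23,HZ24}.

Hanin and Jiang \cite{HJ26} used the Neural Covariance SDE \cite{LNR22} to compute the evidence and the predictive posterior of shaped MLPs to first order in $\tau$, for $P<N_0$. At that order the predictor is still a kernel method. The questions that motivate their work therefore lie beyond the expansion. How large must $\tau$ be for the posterior to beat every kernel? Which features does it learn then, and how fast?

We answer these questions when the labels are generated by a network drawn from the prior. The answers involve the \emph{effective width} $n=N/L$. For $\sqrt{N_0}\ll n\ll N_0$ and $N\ge n^3$, the learning curve is as follows.
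\begin{center}
\begin{tabular}{lll}
Sample size & What is learned & Limiting test error\\ \hline
$N_0\ll P\le \alpha_c nN_0$ & the affine part & $v_++v_2$\\
$P=\alpha nN_0$, $\alpha>\alpha_c$ & the strongest quadratic features & $v_++\cE(\alpha)$\\
$nN_0\ll P\ll n^3$ & all quadratic features & $v_+$\\
$P\gg n^3$ & everything (smooth activations) & $0$
\end{tabular}
\end{center}
The constants $v_2,v_+,\alpha_c>0$ and the function $\cE$ are explicit, and $\cE(\alpha)\sim C\alpha^{-1/2}$. Every kernel method remains in the first row as long as $P\ll N_0^2$. The results concern the finite network in a joint limit of all four sizes. Section~\ref{sec:idea} explains the main idea, Section~\ref{sec:take} states the results, and the appendices contain the proofs.

\subsection{Preliminaries and technical setup}
\paragraph{Model.} Write $d=N_0$ and $n=N/L$. The network of \cite{HJ26} is
\begin{equation}\label{eq:net}
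z_1=\frac{W_0x}{\sqrt d},\qquad z_{\ell+1}=\frac{W_\ell\,\sigma(z_\ell)}{\sqrt N}\quad(1\le\ell\le L),\qquad f(x)=(z_{L+1})_1 .
\end{equation}
Here $z_\ell\in\R^N$, and under the prior all weights are i.i.d.\ $\N(0,1)$. The activation is $\sigma=\sqrt c\,\phi_s$, with $c$ chosen so that $\E\sigma(G)^2=1$ for $G\sim\N(0,1)$.

\paragraph{Shaped activation function.} Fix $\lambda>0$ and put $s=\sqrt{L/\lambda}$. In the notation of \cite{HJ26}, $\lambda=c_{\rm act}\tau$; fixing it fixes the infinite-width kernel. We treat two families, each with an associated even function $\psi$.
\begin{itemize}
\item[(R)] $\phi_s(z)=z+s^{-1}(c_+\max(z,0)+c_-\min(z,0))$ with $c_+\ne c_-$. Put $\psi(z)=\frac12\sqrt\lambda(c_+-c_-)|z|$.
\item[(S)] $\phi_s(z)=s\phi(z/s)$, where $\phi\in C^3$ has bounded derivatives of orders one to three, $\phi(0)=0$, $\phi'(0)=1$, $\phi''(0)\neq0$, and $\phi(z)^2+\phi(-z)^2\le 2z^2$. Put $\psi(z)=\frac12\sqrt\lambda\,\phi''(0)z^2$.
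\end{itemize}
The last inequality is a global form of the non-explosion condition \texttt{A3} of \cite{HJ26}. An example is $\phi(z)=\sin z+1-\cos z$.

\paragraph{Bayesian inference.} The inputs $x_0,x_1,\dots,x_P$ are i.i.d.\ uniform on the sphere of radius $\sqrt d$. The labels are $y_\mu=f(x_\mu)+\N(0,\beta^{-1})$, where $f$ is drawn from the prior and $\beta\in(0,\infty)$ is fixed. The posterior at inverse temperature $\beta$ is then the conditional law of $f$ given the training data $(X,Y)$. We study the evidence $p(Y|X)$, which is the marginal density of the labels, and the test error
\[
\cR_P=\E\big(f(x_0)-\E[f(x_0)\mid X,Y,x_0]\big)^2 .
\]
No predictor has a smaller error.

\paragraph{Conjugate kernel at infinite width.} Let $\kappa(\rho)=\E\psi(G)\psi(G')$ for standard Gaussians with correlation $\rho$. This power series has non-negative coefficients, and $\kappa''>0$ on $[0,1)$. The drift of the Neural Covariance ODE is $b(\rho)=\kappa(\rho)-\kappa(1)\rho$. For $t\in[0,1]$ define
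\begin{equation}\label{eq:w}
\dot\rho=b(\rho),\ \ \rho(0)=0,\qquad \dot k=b'(\rho)k,\ \ k(0)=1,\qquad w(t)=\tfrac12\kappa''(\rho(t))\,k(t)\,k(1),
\end{equation}
\[
v_2=\int_0^1w(t)\,dt,\qquad v_+=1-\rho(1)-k(1)-v_2,\qquad \Delta=\beta^{-1}+v_+ .
\]
The first three Taylor coefficients of the infinite-width kernel are $\rho(1)$, $k(1)$ and $v_2$, and $v_+$ is the sum of the others. We have $v_+>0$. Indeed, $\varrho=(1-\rho)/k$ satisfies $\varrho(0)=1$ and $k(1)\dot\varrho\ge w\varrho^2$, while $v_2+v_+=k(1)(\varrho(1)-1)$.

\section{Main idea: a deep MLP is a quadratic form plus noise}\label{sec:idea}
A shaped layer is a random linear map $T_\ell$ plus a non-linear term of size $L^{-1/2}$. On nearly orthogonal inputs, the non-affine part of this term can be replaced by a random quadratic map and independent noise. The output then contains a sum $\sum_\ell\sqrt{w_\ell/L}\,h_\ell^\top B_\ell h_\ell$. Here the $h_\ell$ are hidden states, the $B_\ell$ are symmetric Gaussian matrices, and $w_\ell\approx w(\ell/L)$. We pull these forms back to the input through the recursion
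\begin{equation}\label{eq:H}
H_{L+1}=0,\qquad H_\ell=T_\ell^\top H_{\ell+1}T_\ell+\sqrt{w_\ell/L}\,B_\ell .
\end{equation}
Summation by parts leaves one quadratic form $h_1^\top H_1h_1$ and a martingale. The increments of the martingale at two different inputs have correlation $O(n^{-3/2})$. It therefore acts as independent label noise until $P$ reaches $n^3$.

The spectrum of $H_1$ is described by the triangular system
\begin{equation}\label{eq:ode}
\dot p_j(t)=\frac j2\sum_{i=1}^{j-1}p_i(t)p_{j-i}(t)+w(1-t)\mathbf 1_{j=2},\qquad p_j(0)=0,\qquad j\ge1 .
\end{equation}
There is a unique measure $\omega$ on $\R$ with $\int\theta^j\,\omega(d\theta)=p_{j+2}(1)$ for all $j\geq 0$. It is symmetric and compactly supported, and its mass is $v_2$ (Lemma~\ref{lem:spec}).

\paragraph{Assumptions.} We write $a\ll b$ for $a/b\to0$. Unless stated otherwise, the sizes diverge with
\begin{equation}\label{eq:regime}
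n\ll d\ll P\ll\min\{n^3,N\}.
\end{equation}
There is no upper bound on $N$. So \eqref{eq:regime} allows $N,L\to\infty$ first at a fixed ratio, as in \cite{HJ26}, and it also allows all sizes to be powers of $d$.

\begin{theorem}[Structure of the prior]\label{thm:prior}
Write $x_\mu=\sqrt d\,g_\mu/|g_\mu|$ with $g_\mu\sim\N(0,I_d)$. Under \eqref{eq:regime}, the values $(g_\mu,f(x_\mu))_{\mu\le P}$ can be coupled with a random affine function $f_1$, a symmetric $d\times d$ matrix $S$ and standard Gaussians $\xi_\mu$ so that
\[
\frac1P\sum_{\mu=1}^P\E\Big(f(x_\mu)-f_1(x_\mu)-\frac{g_\mu^\top Sg_\mu-\Tr S}{\sqrt{2n}}-\sqrt{v_+}\,\xi_\mu\Big)^2\longrightarrow0 .
\]
The matrix $S$, the $g_\mu$ and the $\xi_\mu$ are independent. The eigenvectors of $S$ are Haar distributed. Its eigenvalues $\theta_j$ are deterministic and uniformly bounded, and $\frac1n\sum_j\theta_j^2\delta_{\theta_j}\to\omega$ weakly.
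\end{theorem}

The variance of the quadratic part is thus carried by $O(n)$ of the $d$ input directions. The infinite-width Gaussian process spreads the same variance over all $d$ directions. This difference is what the posterior exploits.

\section{In relation to prior literature}
\paragraph{Bayesian inference.} The effective depth $LP/N$ was found for linear networks in \cite{HZ23}. First-order expansions for shaped networks are in \cite{HZ24,HJ26}. At fixed depth with $P\propto N$, kernel renormalization \cite{LS21,Pac23,Bag26} describes the posterior by a rescaled kernel. Heuristic scaling arguments for the onset of feature learning appear in \cite{RDR25}.

For labels drawn from the prior, Cui, Krzakala and Zdeborov\'a \cite{CKZ23} predicted that linear methods are optimal when $P\propto N\propto d$, and raised the question of larger samples. A rigorous reduction to a linear model is in \cite{Cam25}. At $P\propto d^2$, one hidden layer with quadratic activation was solved in \cite{Mai24} and rigorously in \cite{Xu25}. Barbier et al.\ \cite{Bar25} treat MLPs of fixed depth at $P\propto d^2$ by the replica method. For three or more hidden layers they require the first three Hermite coefficients of the activation to vanish. The idea that components of degree three and higher act as noise is central to their work. To our knowledge, no exact learning curve with non-linear feature learning has been proved for a deep non-linear MLP. The scales $nd$ and $n^3$ found here, which can both be much smaller than $d^2$, come from growing depth.

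\paragraph{Width and depth scaling.} Power-law learning curves with feature learning have been derived for shallow networks whose target is given a power-law spectrum \cite{Def25,NB26}. Here the spectrum is produced by \eqref{eq:H}. Recursions of this type are known in random matrix theory. Assiotis \cite{Ass18} related a Hermitian continuous-time version to the Hua--Pickrell (matrix Cauchy) laws, and a discrete version is proposed in \cite{GBL21}. The low effective rank of long matrix products rests on the Gram--Schmidt computation of \cite{New86}.

\paragraph{Proof techniques.} Layerwise Gaussian couplings follow \cite{BT24}, and Gaussian approximation through martingales follows \cite{EMZ20}. Our analysis of the quadratic model combines the one-sample increments of \cite{RP19} with adaptive interpolation \cite{BM19} in Hamilton--Jacobi form \cite{Mou20}. The denoising formula of Lemma~\ref{lem:den} is due to \cite{PBM24,HK25}; we give a short proof in the form we need. The lower bound for kernels is a standard dimension count \cite{Hsu21}.

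\section{Overview of technical takeaways}\label{sec:take}
Each \texttt{Takeaway} below interprets the theorem that precedes it.

\subsection{The exact learning curve}
For $r\ge0$ let
\[
\mm(r)=\int\Big[1-\Big(1-\frac1{r\theta^2}\Big)_+^2\Big]\,\omega(d\theta).
\]
The function $r\mm(r)$ is continuous and non-decreasing, as one sees for each fixed $\theta$. We may therefore define
\begin{equation}\label{eq:fp}
\cE(\alpha)=\mm(r),\quad\text{where $r$ is the unique solution of}\quad r\,(\Delta+\mm(r))=2\alpha ,
\end{equation}
and we put $\cE(\infty)=0$.

\begin{theorem}[Test error and evidence]\label{thm:curve}
Assume \eqref{eq:regime} and $LP/(NN_0)\to\alpha\in[0,\infty]$. In both cases {\rm(R)} and {\rm(S)},
\[
\cR_P\longrightarrow v_++\cE(\alpha).
\]
If $0<\alpha<\infty$, then also
\[
\frac1P\,\E\log p(Y|X)\longrightarrow-\frac1{2\alpha}\int_0^\alpha\log\big(2\pi e\,(\Delta+\cE(a))\big)\,da .
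\]
\end{theorem}
\begin{itemize}
\item \texttt{Takeaway 1}: \textbf{Feature learning begins at $LP/N=\alpha_cN_0$.} Let $\theta_*$ be the top of the support of $\omega$. By \eqref{eq:fp}, $\cE(\alpha)<v_2$ exactly when
\[
\alpha>\alpha_c=\frac{\beta^{-1}+v_++v_2}{2\theta_*^2}.
\]
Below this threshold an affine predictor is asymptotically optimal, even if $LP/N\to\infty$. Above it the posterior beats every kernel method with $P\ll d^2$ (Theorem~\ref{thm:end}(b)).
\end{itemize}

\subsection{A scaling law created by depth}
\begin{theorem}[Power law]\label{thm:power}
As $\eps\to0$ and $\alpha\to\infty$,
\[
\omega([-\eps,\eps])\sim\frac2\pi\sqrt{w(0)}\;\eps,\qquad\qquad \cE(\alpha)\sim\frac{8}{3\pi}\sqrt{\frac{2\,w(0)\,\Delta}{\alpha}} .
\]
\end{theorem}
\begin{itemize}
\item \texttt{Takeaway 2.1}: \textbf{The features obey Zipf's law.} For large fixed $j/n$, the $j$-th largest eigenvalue of $S$ in absolute value is about $\frac2\pi\sqrt{w(0)}\,n/j$. Informally, a product of $tL$ layers has effective rank $n/t$. Early layers thus contribute many weak features, and late layers a few strong ones.
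\item \texttt{Takeaway 2.2}: \textbf{The exponent is $1/2$.} The error above the plateau is proportional to $\sqrt{NN_0/(LP)}$. The activation and the temperature affect only the constant.
\end{itemize}

\subsection{Sample complexity and comparison with kernels}
Call a predictor \emph{linear} if it has the form $\sum_\mu a_\mu(X,x_0)y_\mu$. This includes ridge regression with any kernel that does not depend on the labels.

\begin{theorem}\label{thm:end}
\begin{enumerate}
\item[\rm(a)] In case {\rm(S)}, assume only that $L,n\to\infty$ and $P\gg n^3+nd$. Then $\cR_P\to0$.
\item[\rm(b)] In both cases, assume only that $n\ll d\ll\min\{n^3,N\}$ and $d\ll P\ll d^2$. Then the smallest error of a linear predictor tends to $v_++v_2$. This limit is attained by a predictor that is affine in $x_0$.
\end{enumerate}
\end{theorem}
\begin{itemize}
\item \texttt{Takeaway 3}: \textbf{The sample complexity is $(N/L)^3$.} In case (S), let $\sqrt d\ll n\ll d$ and $N\ge n^3$. The error is at least $v_+-o(1)$ for $P\ll n^3$, and it vanishes for $P\gg n^3$. The network has about $N^2L$ weights, but the number of samples needed to learn it \emph{falls} with depth.
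\end{itemize}
For example, take $N=d^2$ and $L=d^{1.4}$. Feature learning begins at $P=\alpha_cd^{1.6}$ and is complete for $P\gg d^{1.8}$. Kernels learn nothing non-linear from $o(d^2)$ samples.

\subsection{Scope}
Our labels come from the prior, whereas \cite{HJ26} allows general labels. The power law is an iterated limit, with $\alpha\to\infty$ taken last. We do not determine the curve inside the window $P\asymp n^3$, and we do not claim Theorem~\ref{thm:end}(a) for ReLU. The results describe the exact posterior, not the cost of sampling it.

\appendix
\section{Computing the prior}
For $u,v\in\R^N$, let $|u|$ be the Euclidean norm, $\hat u=u/|u|$, $\langle u,v\rangle=u\cdot v/N$ and $\|u\|^2=\langle u,u\rangle$. The trace norm of a matrix is $\|\cdot\|_1$. A random variable is $O_*(\eps)$ if its $L^p$ norm is at most $C_p\eps$ for every finite $p$. It is $o_*(1)$ if it tends to zero in every such $L^p$. All estimates are uniform in the layer and sample indices.

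A symmetric matrix $B$ is \emph{standard Gaussian} if $\Tr(BM)\sim\N(0,\|M\|_F^2)$ for all symmetric $M$. The $T_\ell$ are independent $N\times N$ matrices with i.i.d.\ $\N(0,1/N)$ entries, and $T_{j,\ell}=T_{j-1}\cdots T_\ell$.

\subsection{Estimates for one layer}
This subsection uses only $L,n\to\infty$.

\begin{lemma}\label{lem:acc}
Let $D_{\ell+1}=D_\ell+F_\ell+M_\ell$ for $\ell\le L$, in a space of fixed dimension. Suppose $D_1=O_*(n^{-1/2})$ and $|F_\ell|\le C|D_\ell|/L$. Suppose the $M_\ell$ are martingale differences with $\|M_\ell\|_{L^p}\le C_p(1+\|D_\ell\|_{L^p})/\sqrt N$. Then $\max_\ell|D_\ell|=O_*(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $e_\ell$ be the $L^p$ norm of $\max_{j\le\ell}|D_j|$. Burkholder's inequality gives $e_\ell\le C_pn^{-1/2}(1+e_\ell)+\frac CL\sum_{j<\ell}e_j$. Apply Gronwall's lemma.
\end{proof}

We apply this to Gram matrices. Given the past, their entries are averages of $N$ i.i.d.\ terms, which gives the bound on $M_\ell$. In particular, let $T$ be $T_{j,\ell}$ or its transpose. For $u,v$ independent of $T$,
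\begin{equation}\label{eq:prod}
Tu\cdot Tv=u\cdot v+O_*(n^{-1/2})\,|u||v| .
\end{equation}

Put $a=(1-\kappa(1)/L)^{1/2}$, and split $\sigma$ into odd and even parts:
\[
\sigma=\sigma_o+L^{-1/2}\psi_L,\qquad \sigma_o(z)=az+L^{-1}\chi_L(z).
\]
In both cases $c^{1/2}$ is the normalizing constant of \eqref{eq:net}, and direct expansion gives $|\psi_L'(z)|+|\chi_L'(z)|\le C(1+z^2)$ and $\psi_L\to\psi$ locally uniformly. The identity $\E\sigma(G)^2=1$ then forces $\E[G\chi_L(G)]\to0$.

Let $q_\ell$ be the variance of a coordinate of $z_\ell(x)$ given the earlier layers. Then $q_1=1$ and $q_{\ell+1}=\|\sigma(z_\ell)\|^2$. We claim that
\begin{equation}\label{eq:q}
q_\ell=1+o_*(1).
\end{equation}
The mean map $\mathcal V(q)=\E\sigma(\sqrt qG)^2$ satisfies $\mathcal V(q)\le(1+C/L)q$. This follows from homogeneity in case (R) and from the global inequality in case (S). Also $|\sigma(z)|\le C|z|$. The argument of Lemma~\ref{lem:acc} therefore gives $q_\ell=O_*(1)$. Next, $\mathcal V(1)=1$ and $|\mathcal V'-1|\le C/L$ on $[\frac12,2]$. Apply Lemma~\ref{lem:acc} to $q_\ell-1$, stopped when $q_\ell$ leaves this interval. It gives $\max_\ell|q_\ell-1|\to0$ in probability, and \eqref{eq:q} follows.

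\begin{lemma}\label{lem:step}
Let $z=z_\ell(x)$ and $\tilde z,u\in\R^N$. Suppose that, given the past, the triples $(z_i,\tilde z_i,u_i)$ are i.i.d.\ centered Gaussian, with $\var(z_i)=q_\ell$ and $\var(u_i)\le1+o_*(1)$. Suppose $\E\|\tilde z\|^2\le C$. Then
\[
\E\|\sigma_o(z)-a\tilde z\|^2\le\E\|z-\tilde z\|^2+o(1/L),\qquad
\E\|\psi_L(z)-\psi(u)\|^2\le C\,\E\|z-u\|^2+o(1).
\]
Moreover $\sigma_o(z)-a\tilde z$ is orthogonal in expectation to $\psi_L(z)$ and to $\psi(u)$.
\end{lemma}
\begin{proof}
We have $\sigma_o(z)-a\tilde z=a(z-\tilde z)+\chi_L(z)/L$. By Gaussian regression, the conditional mean of $(z_i-\tilde z_i)\chi_L(z_i)$ is at most $\var(z_i-\tilde z_i)^{1/2}|\E_G\,G\chi_L(\sqrt{q_\ell}G)|$. The last factor is $o_*(1)$ by \eqref{eq:q}. This proves the first bound.

Next, $\E\|\psi_L(z)-\psi(z)\|^2\to0$ and $|\psi(z_i)-\psi(u_i)|\le C|z_i-u_i|(1+|z_i|+|u_i|)$. The conditional second moment of the right side is at most $C\var(z_i-u_i)(1+o_*(1))$. This proves the second bound. The last claim follows by changing the sign of the triple.
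\end{proof}

\subsection{Coupling with a reduced network}
Let $\rho_\ell,k_\ell$ be the Euler scheme for \eqref{eq:w} with step $1/L$, started from $\rho_1=0$ and $k_1=1$. Then $\rho_\ell\ge0$. Also $1-\rho_\ell$ is bounded away from zero, because $b(\rho)\le\kappa(1)(1-\rho)$. Put
\[
\gamma_\ell=\tfrac12\kappa''(\rho_\ell)(1-\rho_\ell)^2,\qquad
\gamma_\ell'=\kappa(1)-\kappa(\rho_\ell)-\kappa'(\rho_\ell)(1-\rho_\ell)-\gamma_\ell\ge0 .
\]
The \emph{reduced network} is a Markov chain of vectors $m,u_1,\dots,u_P\in\R^N$. It starts from $m=0$ and $u_\mu=z_1(x_\mu)$. At layer $\ell$ put
\[
Q_{\mu\nu}=\langle u_\mu,u_\nu\rangle,\qquad K_{\mu\nu}=\gamma_\ell(\hat u_\mu\cdot\hat u_\nu)^2+\gamma_\ell'\mathbf 1_{\mu=\nu}.
\]
The $N$ rows of the next state are i.i.d.\ copies of
\begin{equation}\label{eq:red}
m'=\frac{a\,\mathbf w\cdot m}{\sqrt N}+\frac{\eta_0}{\sqrt L},\qquad
u_\mu'=\frac{a\,\mathbf w\cdot u_\mu}{\sqrt N}+\frac{\eta_\mu}{\sqrt L}.
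\end{equation}
Here $\mathbf w\sim\N(0,I_N)$, $\eta_0\sim\N(0,\kappa(\rho_\ell))$ and $(\eta_\mu)_{\mu\geq1}\sim\N(0,\kappa'(\rho_\ell)Q+K)$ are independent.

For $\mu\neq\nu$, let $D_\ell$ be the Gram matrix of $(m,u_\mu,u_\nu)$ minus $\operatorname{diag}(\rho_\ell,1-\rho_\ell,1-\rho_\ell)$. The drift of $D_\ell$ vanishes when $D_\ell=0$, and $|\hat u_\mu\cdot\hat u_\nu|\le\min(1,C|D_\ell|)$. Since $d\gg n$, Lemma~\ref{lem:acc} applies and gives
\begin{equation}\label{eq:gram}
\|m\|^2-\rho_\ell,\quad\langle m,u_\mu\rangle,\quad Q_{\mu\mu}-(1-\rho_\ell),\quad Q_{\mu\nu},\quad\hat u_\mu\cdot\hat u_\nu\quad\text{are all }O_*(n^{-1/2}).
\end{equation}

\begin{proposition}\label{prop:couple}
Under \eqref{eq:regime}, the MLP and the reduced network can be coupled, given the inputs, so that $\frac1P\sum_\mu\E\|z_\ell(x_\mu)-m-u_\mu\|^2\to0$ at every layer $\ell\le L+1$.
\end{proposition}
\begin{proof}
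We construct the coupling so that the rows of the joint state are i.i.d.\ centered Gaussian given the past. At layer $\ell$ write $z_\mu=z_\ell(x_\mu)$ and $\tilde z_\mu=m+u_\mu$, and let $e_\ell$ be the quantity to be bounded. Let $\Psi$ be the $N\times P$ matrix with columns $\psi(\tilde z_\mu)/\sqrt N$. The covariance of $(\eta_0+\eta_\mu)_\mu$ is $\widetilde K=\kappa(\rho_\ell)\mathbf 1\mathbf 1^\top+\kappa'(\rho_\ell)Q+K$.

\emph{Step 1: $\E\|\Psi^\top\Psi-\widetilde K\|_1=o(P)$.} Up to $O_*(N^{-1/2})$, the entry $(\Psi^\top\Psi)_{\mu\nu}$ equals $\E\psi(U)\psi(U')$, where $(U,U')$ is Gaussian with the conditional covariance of a row of $(\tilde z_\mu,\tilde z_\nu)$. That covariance equals the Gram matrix of $(\tilde z_\mu,\tilde z_\nu)$ up to $O_*(N^{-1/2})$. The expectation grows polynomially in the covariance. It is smooth near unit variances and correlation $\rho_\ell$, because the Gaussian density is. A second-order expansion in the small quantities \eqref{eq:gram} gives, for $\mu\ne\nu$,
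\[
(\Psi^\top\Psi)_{\mu\nu}=\kappa(\rho_\ell)+\kappa'(\rho_\ell)Q_{\mu\nu}+\tfrac12\kappa''(\rho_\ell)Q_{\mu\nu}^2+R_{\mu\nu}+O_*(n^{-3/2}+N^{-1/2}).
\]
The matrix $R$ collects the monomials that contain one of the first three quantities in \eqref{eq:gram}. It is a bounded sum of matrices $(a_\mu b_\nu)$ and $(a_\mu b_\nu Q_{\mu\nu})$, where $a,b$ are $O_*(1)$ and one of them is $O_*(n^{-1/2})$. Since $Q\succeq0$,
\[
\|(a_\mu b_\nu Q_{\mu\nu})\|_1\le\Big(\sum a_\mu^2Q_{\mu\mu}\Big)^{1/2}\Big(\sum b_\nu^2Q_{\nu\nu}\Big)^{1/2},
\]
and likewise without $Q$. So $\E\|R\|_1=o(P)$.

By \eqref{eq:gram}, $K_{\mu\nu}=\frac12\kappa''(\rho_\ell)Q_{\mu\nu}^2+O_*(n^{-3/2})$ for $\mu\neq\nu$. The diagonal entries of $\Psi^\top\Psi$ and of $\widetilde K+R$ are $\kappa(1)+o_*(1)$. Hence
\[
\E\|\Psi^\top\Psi-\widetilde K-R\|_F^2\le o(P)+CP^2(n^{-3}+N^{-1})=o(P).
\]
Now use $\|\cdot\|_1\le\sqrt P\|\cdot\|_F$.

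\emph{Step 2.} Let $\Pi$ project onto the span of $m$, the $u_\mu$ and the $\sigma_o(z_\mu)$. Its rank is at most $2P+1$. Changing the sign of one row of the joint state preserves its law, fixes $\Psi$, and conjugates $\Pi$ by that sign change. The off-diagonal entries of $\Pi$ therefore average out, and
\[
\E\|\Pi\psi(\tilde z_\mu)\|^2=\frac1N\,\E\sum_i\Pi_{ii}\,\psi(\tilde z_{\mu i})^2\le C\sqrt{P/N}=o(1).
\]
So $\widehat K=\Psi^\top(I-\Pi)\Psi$ also satisfies $\E\|\widehat K-\widetilde K\|_1=o(P)$.

\emph{Step 3.} Take $\mathbf w$ in \eqref{eq:red} to be the corresponding row of $W_\ell$. Write $\Psi^\top(I-\Pi)\mathbf w=\widehat K^{1/2}\xi$, where $\xi$ is standard, jointly Gaussian with $\mathbf w$, and independent of $\Pi\mathbf w$. Set $(\eta_0+\eta_\mu)_\mu=\widetilde K^{1/2}\xi$, and draw $\eta_0$ from its conditional Gaussian law. Only $\Pi\mathbf w$ enters \eqref{eq:red}, so the reduced network has the correct transition.

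The Powers--St\o rmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ and Step 2 give $\E|\Psi^\top\mathbf w-\widetilde K^{1/2}\xi|^2=o(P)$. One row of the next error is
\[
\frac{\mathbf w\cdot(\sigma_o(z_\mu)-a\tilde z_\mu)}{\sqrt N}+\frac1{\sqrt L}\Big[\frac{\mathbf w\cdot\psi_L(z_\mu)}{\sqrt N}-(\widetilde K^{1/2}\xi)_\mu\Big].
\]
The first term depends only on $\Pi\mathbf w$, so it is uncorrelated with $\xi$. By the last claim of Lemma~\ref{lem:step}, the cross term has mean zero. The two bounds of that lemma, with $u=\tilde z_\mu$, give $e_{\ell+1}\le(1+C/L)e_\ell+o(1/L)$. Finally, $e_1=0$.
\end{proof}

\subsection{The spectrum and its power law}
Define $H_\ell$ by \eqref{eq:H}, with independent standard Gaussian $B_\ell$ and
\[
w_\ell=\tfrac12\kappa''(\rho_\ell)\,k_\ell^2\,k_{L+1}/k_{\ell+1}=w(\ell/L)+o(1).
\]
Put $S_\ell=\sqrt{2n}\,H_\ell/N$ for $\ell\ge1$, $S_0=W_0^\top S_1W_0/d$, and $\pp_j(S)=\Tr(S^j)/n$.

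\begin{lemma}\label{lem:spec}
For each $j\geq1$ and all $0\le\ell\le L$, $\pp_j(S_\ell)=p_j(1-\ell/L)+o_*(1)$. For $t\in[0,1]$, the numbers $(p_{j+2}(t))_{j\ge0}$ are the moments of a symmetric measure $\omega_t$ supported in a fixed compact set.
\end{lemma}
\begin{proof}
Let $F$ be a product of $r$ of the functions $\pp_j$, of total degree $J$. We apply Wick's formula to the two parts of \eqref{eq:H}.

First replace $S$ by $W^\top SW/D$, where $W$ is an $N\times D$ Gaussian matrix. The $2J$ copies of $W$ in $F$ carry two fixed pairings. The pairing $\pi_0$ joins copies that share a column index, and $\pi_1$ joins copies linked through $S$. Together they form $r$ loops. Suppose a Wick pairing forms $J-i$ loops with $\pi_0$ and $r'$ loops with $\pi_1$. It then contributes $D^{-i}n^{r'-r}$ times a product of $r'$ functions $\pp_j(S)$ of total degree $J$. Since $J$ minus the number of loops is a metric on pairings, $r'-r\le i$. So the weight is at most $(n/D)^i$, and the term $i=0$ is $F(S)$.

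For $D=d\gg n$, all other terms vanish in the limit. For $D=N$, they are $o(1/L)$ unless $i=1$ and $r'=r+1$. Those terms correspond to choosing two positions in one trace and cutting the trace in two there. They replace a factor $\pp_j$ by $\frac1L\cdot\frac j2\sum_{l=1}^{j-1}\pp_l\pp_{j-l}$.

Next add $(2nw_\ell/(LN^2))^{1/2}B_\ell$. A term with $i$ Wick contractions has $r'\le r+i$ traces, of which some number $e\le2i$ are traces of the identity. Its weight is at most $CL^{-i}(n/N)^{2i-e}n^{r'-r-i}$. For $i\ge1$ this is $o(1/L)$ unless $i=1$ and $e=2$. That term comes from $\Tr B_\ell^2$, and it replaces a factor $\pp_2$ by $w_\ell/L$.

Thus, on the finite-dimensional space of polynomials in the $\pp_j$ of degree at most $J$, one layer acts as $1+L^{-1}\mathcal D+o(1/L)$. Here $\mathcal D$ is differentiation along the vector field \eqref{eq:ode}. The product of these operators converges to composition with the flow. So $\E F(S_\ell)-F(p(1-\ell/L))\to0$ for every polynomial $F$, which is the first claim.

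The limits $p_{j+2}(t)$ are moments, being limits of moments. The odd $p_j$ vanish by induction. Since $\sum_{l=1}^{j-1} l^{-2}(j-l)^{-2}\le Cj^{-2}$, induction also gives $0\le p_j(t)\le e^{Cjt}/j^2$. This bounds the support.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\Lambda(t,y)=\int y^2(1+y^2\theta^2)^{-1}\omega_t(d\theta)$. For small $y$, \eqref{eq:ode} is the power series form of
\[
\partial_t\Lambda+y\Lambda\,\partial_y\Lambda=w(1-t)\,y^2,\qquad\Lambda(0,y)=0 .
\]
After integrating in $t$, the identity extends to all $y>0$ by analyticity. Fix $y_1>0$ and solve $\dot y=y\Lambda(t,y)$ backward from $y(1)=y_1$. The solution is increasing and stays in $(0,y_1]$. Along it $\dot\Lambda=w(1-t)y^2$, so
\begin{equation}\label{eq:energy}
\Lambda(t,y(t))^2=\int_0^tw(1-t')\,d\big(y(t')^2\big).
\end{equation}
Let $w_*=\min w>0$. For $t'>t$, \eqref{eq:energy} gives $\dot y(t')\ge y(t')\sqrt{w_*(y(t')^2-y(t)^2)}$. Hence
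\[
1-t\le\int_{y(t)}^\infty\frac{dy}{y\sqrt{w_*(y^2-y(t)^2)}}=\frac{\pi}{2\sqrt{w_*}\,y(t)} .
\]
So $y(t)\le C/(1-t)$ for every $y_1$. As $y_1\to\infty$, the measure $d(y^2)/y_1^2$ therefore converges to the unit mass at $t=1$. By \eqref{eq:energy}, $\Lambda(1,y_1)\sim\sqrt{w(0)}\,y_1$. Equivalently,
\[
\int\frac{\omega(d\theta)}{\eps+\theta^2}\sim\sqrt{w(0)/\eps}\qquad(\eps\to0).
\]
Karamata's Tauberian theorem for Stieltjes transforms says that, for non-decreasing $U$ on $[0,\infty)$ with $U(0-)=0$, the relation $\int dU(x)/(\eps+x)\sim C\eps^{-1/2}$ implies $U(x)\sim\frac2\pi C\sqrt x$ as $x\to0$. This gives the first claim.

Let $\zeta(x)=1-(1-x^{-2})_+^2$, so that $\mm(r)=\int_1^\infty|\zeta'(x)|\,\omega([-x/\sqrt r,x/\sqrt r])\,dx$. Since $\omega([-\eps,\eps])\le C\eps$ for all $\eps$, dominated convergence gives
\[
\sqrt r\,\mm(r)\to\frac2\pi\sqrt{w(0)}\int_0^\infty\zeta(x)\,dx=\frac{16}{3\pi}\sqrt{w(0)}.
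\]
In \eqref{eq:fp} we have $r\sim2\alpha/\Delta$, and the second claim follows.
\end{proof}

\subsection{The higher-order terms are noise}
\begin{proof}[Proof of Theorem~\ref{thm:prior}]
By Proposition~\ref{prop:couple} and exchangeability of rows, we may replace $f(x_\mu)$ by the first coordinate of $m+u_\mu$ at layer $L+1$. The vector $m$ contributes a constant. The rescaled vectors $h_\ell(\mu)=u_\mu/\sqrt{Nk_\ell}$ form a Markov chain of their own. After extending the probability space we may write it as
\[
h_1=\frac{W_0x}{\sqrt{Nd}},\qquad h_{\ell+1}=T_\ell h_\ell+\zeta_\ell,\qquad
\zeta_{\ell i}(\mu)=\frac{\sqrt{\gamma_\ell}\,\hat h_\ell(\mu)^\top B_{\ell i}\hat h_\ell(\mu)+\sqrt{\gamma'_\ell}\,\eps_{\ell i\mu}}{\sqrt{LNk_{\ell+1}}},
\]
with independent standard Gaussian matrices $B_{\ell i}$ and scalars $\eps_{\ell i\mu}$. We often omit $\mu$. For one fixed $\mu$, the $\zeta_\ell$ are independent isotropic Gaussian vectors with $\E|\zeta_\ell|^2\le C/L$, and they are independent of the $T$'s.

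\emph{Step 1: summation by parts.} Let $\delta_\ell=T_{L+1,\ell}^\top e_1$. Its squared norm is a product of at most $L$ independent $\chi^2_N/N$ variables, so $\E|\delta_\ell|^p\to1$ for all real $p$. The first coordinate of $u_\mu$ is $\sqrt{Nk_{L+1}}\,\delta_1\cdot h_1+F$. The first term is linear in $x$, and
\[
F=\sqrt{Nk_{L+1}}\sum_\ell\delta_{\ell+1}\cdot\zeta_\ell,\qquad \E F^2=1-\rho_{L+1}-k_{L+1}\to v_2+v_+ .
\]
Put $B_\ell=\sum_i\hat\delta_{\ell+1,i}B_{\ell i}$ and $\eps_{\ell\mu}=\sum_i\hat\delta_{\ell+1,i}\eps_{\ell i\mu}$. These are independent, standard, and independent of the $T$'s. So Lemma~\ref{lem:spec} applies to the resulting $H_\ell$.

In $F$, replace $|\delta_{\ell+1}|$ by $1$, and $\hat h_\ell\hat h_\ell^\top$ by $k_\ell h_\ell h_\ell^\top/(1-\rho_\ell)$. Given the $T$'s, the errors are martingale differences in $\ell$. By \eqref{eq:gram}, each has second moment $o(1/L)$. So, up to $o(1)$ in $L^2$, $F$ is a deterministic linear combination of the $\eps_{\ell\mu}$ plus
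\begin{equation}\label{eq:tele}
\sum_\ell\sqrt{\frac{w_\ell}L}\,h_\ell^\top B_\ell h_\ell=h_1^\top H_1h_1+2\sum_\ell\zeta_\ell^\top H_{\ell+1}T_\ell h_\ell+\sum_\ell\zeta_\ell^\top H_{\ell+1}\zeta_\ell .
\end{equation}
This identity follows by telescoping $h_\ell^\top H_\ell h_\ell$.

\emph{Step 2: two negligible terms.} We have $H_{\ell+1}=\sum_{j>\ell}\sqrt{w_j/L}\,T_{j,\ell+1}^\top B_jT_{j,\ell+1}$. Suppose $M_j$ is determined by $h_1$, the $T$'s and the layers before $j$. Then $\sum_j\sqrt{w_j/L}\Tr(B_jM_j)$ has second moment at most $C\max_j\E\|M_j\|_F^2$.

The last sum in \eqref{eq:tele} has this form, with $M_j=\sum_{\ell<j}(T_{j,\ell+1}\zeta_\ell)(T_{j,\ell+1}\zeta_\ell)^\top$. By \eqref{eq:prod}, $\E\|M_j\|_F^2\le C(1/L+1/n)$.

In the middle sum, the component of $\zeta_\ell$ along $\hat\delta_{\ell+1}$ gives a term of the same form, with
\[
M_j=2\sum_{\ell<j}(\hat\delta_{\ell+1}\cdot\zeta_\ell)\,(T_{j,\ell+1}\hat\delta_{\ell+1})(T_{j,\ell}h_\ell)^\top .
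\]
Given the $T$'s, this is a sum of martingale differences, and $\hat\delta_{\ell+1}\cdot\zeta_\ell$ has conditional variance at most $C/(LN)$. For $T=T_{j,\ell+1}$ we have $\delta_{\ell+1}=T^\top\delta_j$, with $\delta_j$ independent of $T$. By \eqref{eq:prod},
\[
|T\delta_{\ell+1}|^2=\sum_{i\le N}(T^\top e_i\cdot T^\top\delta_j)^2=O_*(N/n)=O_*(L).
\]
Also $|T_{j,\ell}h_\ell|=O_*(1)$. Hence $\E\|M_j\|_F^2\le CL/N\to0$.

\emph{Step 3: the martingale.} Let $\Pi_\ell=I-\hat\delta_{\ell+1}\hat\delta_{\ell+1}^\top$. It remains to treat the vectors $R_\ell=(2\zeta_\ell(\mu)^\top\Pi_\ell H_{\ell+1}T_\ell h_\ell(\mu))_{\mu\le P}$. Let $\mathcal G_\ell$ be generated by the inputs, $W_0$, all $T_j,B_j,\eps_{j\mu}$, and all the randomness of the layers before $\ell$. Given the $T$'s, the components of $(B_{\ell i},\eps_{\ell i\mu})_i$ orthogonal to $\hat\delta_{\ell+1}$ are independent of $\mathcal G_\ell$. So given $\mathcal G_\ell$, $R_\ell$ is centered Gaussian with covariance $C_\ell/L$, where
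\[
(C_\ell)_{\mu\nu}=\frac{4K_{\mu\nu}\Gamma_{\mu\nu}}{k_{\ell+1}},\qquad
\Gamma_{\mu\nu}=\frac1N\,(T_\ell h_\ell(\mu))^\top A\,(T_\ell h_\ell(\nu)),\qquad A=H_{\ell+1}\Pi_\ell H_{\ell+1}.
\]
The matrix $A$ depends only on later layers, so $A$, $T_\ell$ and $h_\ell$ are independent. We have $0\preceq A\preceq H_{\ell+1}^2$, and the difference has rank at most one. Lemma~\ref{lem:spec} with $j=2,4$ gives
\[
N^{-2}\Tr A=\tfrac12p_2(1-\ell/L)+o_*(1),\qquad N^{-2}\|A\|_F=O_*(n^{-1/2}).
\]
The moment bounds for a Gaussian quadratic form in $T_\ell$ now give
\[
\Gamma_{\mu\nu}=N^{-2}\Tr(A)\;h_\ell(\mu)\cdot h_\ell(\nu)+O_*(n^{-1/2}).
\]
By \eqref{eq:gram}, the off-diagonal entries of $C_\ell$ are $O_*(n^{-3/2})$. Its diagonal entries are $c_\ell+o_*(1)$ for a deterministic $c_\ell\geq0$. Since $P\ll n^3$,
\[
\E\|C_\ell^{1/2}-\sqrt{c_\ell}\,I\|_F^2\le\sqrt P\;\E\|C_\ell-c_\ell I\|_F=o(P).
\]
Write $R_\ell=L^{-1/2}C_\ell^{1/2}\xi_\ell$, where the $\xi_\ell$ are standard Gaussian vectors, each independent of $\mathcal G_\ell$ and of the earlier ones. By orthogonality, $\E|\sum_\ell R_\ell-\sum_\ell\sqrt{c_\ell/L}\,\xi_\ell|^2=o(P)$.

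Combining the $\xi_\ell$ with the $\eps_{\ell\mu}$, we get $F(\mu)=h_1(\mu)^\top H_1h_1(\mu)+\sqrt{v'}\,\xi_\mu$, up to an error with average second moment $o(1)$. Here $v'$ is deterministic, and the $\xi_\mu$ are i.i.d.\ standard and independent of $(X,W_0,H_1)$. By \eqref{eq:prod}, $\E(h_1^\top H_1h_1)^2=\sum_\ell\frac{w_\ell}L\E|T_{\ell,1}h_1|^4\to v_2$. Comparing second moments gives $v'\to v_+$.

\emph{Step 4: the quadratic form.} We have $h_1^\top H_1h_1=x^\top S_0x/\sqrt{2n}$. Replacing $x$ by $g$ multiplies this by the independent factor $|g|^2/d=1+o_*(1)$. The trace term is a constant and goes into $f_1$.

The law of $S_0$ is orthogonally invariant. By Lemma~\ref{lem:spec}, its eigenvalues satisfy $\frac1n\sum\theta_j^2\delta_{\theta_j}\to\omega$ in probability. By Theorem~\ref{thm:power}, $\omega(\{0\})=0$. So for each fixed $M$, the $Mn$ largest and the $Mn$ smallest eigenvalues converge in normalized $\ell^2$ to deterministic bounded quantiles. The other eigenvalues carry a share of $\frac1n\sum\theta_j^2$ that vanishes as $M\to\infty$. Also $\pp_2(S_0)$ is uniformly integrable. Replacing the eigenvalues by these quantiles, with $M\to\infty$ slowly, gives $S$ with $\E\|S-S_0\|_F^2=o(n)$. This changes the centered quadratic form by $o(1)$ in $L^2$.
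\end{proof}

\section{Computing the posterior}
In this section $\langle A,B\rangle=\Tr(AB)$. For a random vector $U$ and an independent standard Gaussian $G$, let $J(U)=I(U;U+G)$ be the mutual information. By \cite{GSV05}, $r\mapsto J(\sqrt r\,U)$ is concave, and its derivative is half the minimum mean square error. Also $J(U)\le\frac12\E|U|^2$. If $U$ lies in a fixed subspace of dimension $k$, then $J(U)\le\frac k2\log(1+\E|U|^2/k)$. Finally, for $U,U'$ with any joint law,
\begin{equation}\label{eq:tri}
\sqrt{J(U+U')}\le\sqrt{J(U)}+\sqrt{J(U')}.
\end{equation}
To see this, split the noise into independent parts of variances $\eta$ and $1-\eta$, and observe $U$ and $U'$ separately. Data processing and concavity give $J(U+U')\le J(U)/\eta+J(U')/(1-\eta)$. Now optimize over $\eta$. All these bounds also hold for information conditional on the inputs.

\subsection{Denoising}
Let $S$ be as in Theorem~\ref{thm:prior}. Let $Y_r=\sqrt r\,S+\sqrt{2/d}\,B$, with $B$ a standard Gaussian $d\times d$ matrix. Put $\iota(x)=x$ for $x\le1$ and $\iota(x)=2\log x+1/x$ for $x>1$.

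\begin{lemma}\label{lem:den}
$I(S;Y_r)/(nd)\to i_0(r):=\frac14\int\iota(r\theta^2)\,\theta^{-2}\,\omega(d\theta)$, and $i_0'=\mm/4$.
\end{lemma}
\begin{proof}
The derivative is immediate. By \eqref{eq:tri} and $\omega(\{0\})=0$, we may discard the eigenvalues with $|\theta_j|\le\eps$ and let $\eps\to0$ at the end. Then $O(n)=o(d)$ eigenvalues remain. By \eqref{eq:tri} again, we may replace their eigenvectors by independent $u_j\sim\N(0,I_d/d)$. Indeed, the matrix $(u_j)$ is within $o_*(1)$ of its Haar distributed polar factor in operator norm. By independence,
\[
\sum_jI(u_j;Y_r)\le I(S;Y_r)\le\sum_jI\big(u_j;Y_r\mid(u_i)_{i\ne j}\big).
\]
Fix $j$, and write $u=u_j$ and $\theta=\sqrt r\,\theta_j$. The term on the right is the information in the rank-one model $\theta uu^\top+\sqrt{2/d}\,B$. It equals $\frac d4\iota(\theta^2)+o(d)$ by \cite{LM19}, applied with a Gaussian prior.

For the left side, compare the conditional law of $u$ with $\N(0,(d\,g(Y_r))^{-1})$, where $g(y)=\eta+\min\{|1-\theta y+\theta^2|,(1+|\theta|)^2\}$ and $\eta>0$. Gibbs' inequality gives
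\[
I(u;Y_r)\ge\tfrac12\E\log\det g(Y_r)+\tfrac d2\big(1-\E\,u^\top g(Y_r)u\big).
\]
The matrix $Y_r-\theta uu^\top$ is independent of $u$. Since the rank is $o(d)$, its spectrum and that of $Y_r$ converge to the semicircle law $\rho_{\rm sc}$ on $[-2,2]$. Let $G_{\rm sc}$ be its Stieltjes transform. The rank-one resolvent formula gives $u^\top(z-Y_r)^{-1}u\to G_{\rm sc}/(1-\theta G_{\rm sc})$. This is the transform of the probability measure with density $\rho_{\rm sc}(y)/(1-\theta y+\theta^2)$, plus an atom at $\theta+1/\theta$ when $|\theta|>1$. Hence $\E\,u^\top g(Y_r)u\to1+\eta$. Letting $\eta\to0$,
\[
\liminf\frac1dI(u;Y_r)\ge\frac12\int\log(1-\theta y+\theta^2)\,\rho_{\rm sc}(dy)=\frac14\iota(\theta^2).
\]
Both bounds hold along any sequence of indices for which $\theta$ converges. They are therefore uniform in $j$.
\end{proof}

\subsection{The quadratic model}
Let $A=S/\sqrt n$. Then $v=\|A\|_F^2\to v_2$ is deterministic and $\|A\|_{\rm op}=O(n^{-1/2})$. Let $\varphi_\mu=(g_\mu g_\mu^\top-I)/\sqrt2$. For symmetric $M$, the variable $\langle M,\varphi_\mu\rangle$ is centered, has variance $\|M\|_F^2$, and is $O_*(\|M\|_F)$.

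Consider the labels $\langle A,\varphi_\mu\rangle+\N(0,\Delta)$. Let $\cF_p$ be generated by the first $p$ labeled samples and by $Y_r$. Let $\hat A_p$ and $\Sigma_p$ be the mean and the covariance operator of $A$ given $\cF_p$. Put
\[
V_p=\Tr\Sigma_p=v-\|\hat A_p\|_F^2,\quad M(p,r)=\E V_p,\quad I(p,r)=I(A;\cF_p),\quad \Phi(x)=\tfrac12\log(1+x/\Delta).
\]
We omit integer parts.

\begin{lemma}\label{lem:incr}
For fixed $\alpha,r\ge0$, we have $I(\alpha nd,r)=I(0,r)+\sum_{p<\alpha nd}\Phi(M(p,r))+o(nd)$.
\end{lemma}
\begin{proof}
Write $\varphi=\varphi_{p+1}$, and let $e$ be the next label minus $\langle\hat A_p,\varphi\rangle$.

\emph{Step 1: the posterior covariance is spread out.} The matrix $e\,\Sigma_p\varphi$ is $\cF_{p+1}$-measurable. Hence
\[
\E\langle\hat A_{p+1}-\hat A_p,e\,\Sigma_p\varphi\rangle=\E\langle A-\hat A_p,e\,\Sigma_p\varphi\rangle=\E\Tr\Sigma_p^2 .
\]
Also $\E\|e\,\Sigma_p\varphi\|_F^2=\E(\Delta+\langle\varphi,\Sigma_p\varphi\rangle)\langle\varphi,\Sigma_p^2\varphi\rangle\le C\,\E\Tr\Sigma_p^2$. By Cauchy--Schwarz, $\E\Tr\Sigma_p^2\le C(M(p,r)-M(p+1,r))$. So $\E\Tr\Sigma_p^2\to0$ for all but $o(nd)$ values of $p$.

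\emph{Step 2: the predictive posterior is Gaussian.} Take such a $p$, and let $A',A''$ be independent posterior samples. The quantities
\[
\|A'-\hat A_p\|_F^2-V_p=-2\langle A'-\hat A_p,\hat A_p\rangle\qquad\text{and}\qquad\langle A'-\hat A_p,A''-\hat A_p\rangle
\]
tend to zero in $L^2$. If $\|M\|_F\le C$ and $\|M\|_{\rm op}\to0$, then $\E e^{it\langle M,\varphi\rangle}=e^{-t^2\|M\|_F^2/2}+o(1)$. Apply this with $M=A'-\hat A_p$ and $M=A'-A''$. Expanding the square gives
\[
\E\,\Big|\E\big[e^{it\langle A-\hat A_p,\varphi\rangle}\mid\cF_p,\varphi\big]-e^{-t^2V_p/2}\Big|^2\to0 .
\]
Let $\pi_p$ be the density of $e$ given $(\cF_p,\varphi)$. By Fourier inversion, $\pi_p$ is uniformly close in probability to the $\N(0,\Delta+V_p)$ density. For every $p$, Jensen's inequality gives
\begin{equation}\label{eq:ui}
0\le-\log\pi_p(e)-\tfrac12\log(2\pi\Delta)\le\frac{e^2+\langle\varphi,\Sigma_p\varphi\rangle}{2\Delta}=O_*(1).
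\end{equation}
This controls the tails of the entropy integral. So the entropy of $\pi_p$ equals that of $\N(0,\Delta)$ plus $\Phi(V_p)$, up to $o(1)$ in $L^1$.

\emph{Step 3: concentration.} Let $\mathcal L_p$ be minus the log density of the first $p$ labels, given their inputs and $Y_r$. By orthogonal invariance, conditioning on $A$ does not change its law. Given $A$, it is a function of $p$ independent samples and of $B$. Removing one sample changes it by $O(1)$ in $L^2$, by \eqref{eq:ui}. Its gradient in $B$ is $\sqrt{rnd/2}\,(\hat A_0-\hat A_p)$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\var\mathcal L_p=O(nd)$ for $p\le\alpha nd$. Moreover, $\mathcal L_p$ minus the sum of the entropies of $\pi_0,\dots,\pi_{p-1}$ is a martingale with variance $O(nd)$.

Cut $[0,\alpha nd)$ into windows $[p,p')$ of length $\eta nd$. By the above, the average of $\Phi(V_j)$ over a window is within $o(1)$ in $L^1$ of the number $\bar\Phi=(I(p',r)-I(p,r))/(p'-p)$. Put $\eps^2=M(p,r)-M(p',r)$. Since $\hat A_j$ is a bounded martingale, $\E|V_j-V_p|\le C\eps$ throughout the window. Thus $\E|\Phi(V_j)-\bar\Phi|\le C\eps+o(1)$. As $\Phi$ is bi-Lipschitz on bounded intervals, $|\Phi(M(j,r))-\bar\Phi|\le C\eps+o(1)$.

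The values $\eps^2$ sum to at most $v$ over the windows. By Cauchy--Schwarz, the total error is at most $(C\sqrt{\alpha\eta}+o(1))\,nd$. Let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:quad}
If $p/(nd)\to\alpha\in[0,\infty]$, then $M(p,0)\to\cE(\alpha)$. If $\alpha<\infty$, then $I(p,0)/(nd)\to\int_0^\alpha\Phi(\cE(a))\,da$.
\end{proposition}
\begin{proof}
We have $\partial_rI=nd\,M/4$ and $0\le I(p+1,r)-I(p,r)\le\Phi(v)$. So along a subsequence, $I(\alpha nd,r)/(nd)$ converges locally uniformly to a Lipschitz function $i(\alpha,r)$ that is concave in $r$. By concavity, $M\to m:=4\partial_ri\in[0,v_2]$ almost everywhere. Lemmas~\ref{lem:den} and~\ref{lem:incr} give
\[
\partial_\alpha i=\Phi(m)\ \text{ a.e.},\qquad i(0,\cdot)=i_0 .
\]
Let $\Phi^*(c)=\sup_{x\ge0}(\Phi(x)-cx)$, which is convex. We claim that
\begin{equation}\label{eq:hl}
i(\alpha,0)=\min_{c\in\Phi'([0,v_2])}\big\{i_0(4c\alpha)+\alpha\Phi^*(c)\big\}.
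\end{equation}
For the upper bound, integrate $\partial_\alpha i-4c\,\partial_ri\le\Phi^*(c)$ along lines of slope $-4c$. This is valid on almost every line, hence on all lines by continuity.

For the lower bound, mollify $i$ by a smooth average over $[\alpha,\alpha+\eps]\times[r,r+\eps]$. Call the result $i^\eps$, and put $m^\eps=4\partial_ri^\eps$. The error $\mathrm{err}=\partial_\alpha i^\eps-\Phi(m^\eps)$ tends to zero in $L^1_{\rm loc}$. Solve $\dot R(a)=-4c(a)$ backward from $R(\alpha)=r$, where $c(a)=\Phi'(m^\eps(a,R(a)))$. Then
\[
i^\eps(\alpha,r)=i^\eps\Big(0,r+4\int_0^\alpha c\Big)+\int_0^\alpha\Phi^*(c(a))\,da+\int_0^\alpha\mathrm{err}(a,R(a))\,da .
\]
Since $\Phi'(m^\eps)$ is non-decreasing in $r$, we have $\partial R(a)/\partial r\ge1$. So the last term, averaged over $r\in[0,\eta]$, vanishes as $\eps\to0$. Apply Jensen's inequality to $\Phi^*$ and let $\eta\to0$. This proves \eqref{eq:hl}.

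Write $c=\Phi'(E)=1/(2(\Delta+E))$. The derivative in $E$ of the expression in \eqref{eq:hl} has the sign of $E-\mm(2\alpha/(\Delta+E))$. This is negative at $E=0$ and non-negative at $E=v_2$. By \eqref{eq:fp}, it vanishes only at $E=\cE(\alpha)$. So the minimizer is unique, and the envelope theorem gives $\partial_\alpha i(\alpha,0)=\Phi(\cE(\alpha))$. The limit does not depend on the subsequence, which proves the second claim.

By Lemma~\ref{lem:incr} with $r=0$, $\int_0^\alpha\Phi(M(and,0))\,da\to\int_0^\alpha\Phi(\cE(a))\,da$ for all $\alpha$. The function $M$ is monotone in $p$. The function $\cE$ is continuous on $[0,\infty]$, with $\cE(0)=v_2$. The first claim follows.
\end{proof}

\subsection{From the quadratic model to the MLP}
\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Compare the responses $f_\mu=f(x_\mu)$ with $\tilde f_\mu=\langle A,\varphi_\mu\rangle+\sqrt{v_+}\,\xi_\mu$. Observe both through noise of variance $\beta^{-1}$, and condition on all the $g_\mu$. For the MLP this changes nothing, since the norms $|g_\mu|$ are independent of everything else. The test error of the second model is $\widetilde\cR_p=v_++M(p,0)$.

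Apply Theorem~\ref{thm:prior} with $2P$ samples. The vector $(f_\mu-\tilde f_\mu)$ is the sum of two vectors. One has second moment $o(P)$. The other has second moment $O(P)$ and lies in a subspace of dimension $d+1=o(P)$ determined by the inputs. By \eqref{eq:tri}, for every bounded deterministic diagonal matrix $D$,
\begin{equation}\label{eq:J}
J(Df)=J(D\tilde f)+o(P).
\end{equation}
The quantity $-\E\log p(Y|X)$ is the conditional entropy of the labels. By \eqref{eq:J}, it equals $\frac P2\log(2\pi e\Delta)+I(P,0)+o(P)$. Proposition~\ref{prop:quad} gives the formula for the evidence.

For the test error, take $p\le P$ ordinary samples. Add $\eta P$ further samples observed at a small signal-to-noise ratio $\eps\le\beta$, and let $\mathcal J$ be the information that they add. For a centered scalar $U$,
\[
\tfrac\eps2\E U^2-\tfrac{\eps^2}4\E U^4\le J(\sqrt\eps\,U)\le\tfrac\eps2\E U^2 .
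\]
This holds because the derivative of the minimum mean square error is minus the expected squared posterior variance \cite{GWSV11}. Expand $\mathcal J$ by the chain rule. Conditioning on more samples, or on less noisy ones, lowers entropy. Since the responses have bounded fourth moments,
\[
\cR_{p+\eta P}-C\eps\le\frac{2\mathcal J}{\eps\eta P}\le\cR_p .
\]
The same bounds hold in the second model, and by \eqref{eq:J} the two values of $\mathcal J$ differ by $o(P)$. Letting $\eps\to0$ gives
\[
\widetilde\cR_{(1+\eta)P}-o(1)\le\cR_P\le\widetilde\cR_{(1-\eta)P}+o(1).
\]
Apply Proposition~\ref{prop:quad} and let $\eta\to0$.
\end{proof}

\section{Sample complexity of MLPs and of kernels}
\begin{proof}[Proof of Theorem~\ref{thm:end}(a)]
We approximate the MLP by a network of bounded depth and width $O(n)$. Here $T_\ell=W_\ell/\sqrt N$ and $h_\ell=\sigma(z_\ell(x))$. Fix an integer $m\ge2$ and put $r=\lceil2mn\log m\rceil$. Constants $C$ do not depend on $m$. Choose $1=\ell_0<\dots<\ell_m=L$ with gaps between $L/(2m)$ and $2L/m$.

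Let $\Pi_b$ project onto the span of the first $r$ columns of $T_{\ell_b,\ell_{b-1}}$. One Gaussian factor multiplies the squared distance from a vector to an $r$-dimensional subspace by an independent $\chi^2_{N-r}/N$ variable. So for $v$ independent of this block,
\begin{equation}\label{eq:rank}
\E\|(I-\Pi_b)T_{\ell_b,\ell_{b-1}}v\|^2\le(1-r/N)^{L/(2m)}\,\E\|v\|^2\le\E\|v\|^2/m .
\end{equation}
Define $\bar h_1=z_1$ and $\bar h_{\ell+1}=aT_\ell\bar h_\ell+L^{-1/2}\psi(T_\ell u_\ell)$. Here $u_\ell=0$ for $\ell<\ell_1$, and for $b\geq1$ and $\ell_b\le\ell<\ell_{b+1}$,
\[
u_\ell=\frac{T_{\ell,\ell_b}c_b}{\max(1,\|c_b\|)},\qquad c_b=\Pi_bT_{\ell_b,\ell_{b-1}}\bar h_{\ell_{b-1}} .
\]
By \eqref{eq:prod}, $\|u_\ell\|^2\le1+o_*(1)$. Since $\psi$ is even, $\psi(T_\ell u_\ell)$ is orthogonal in expectation to $T_\ell v$ for any $v$ determined by the past. This gives $\E\|\bar h_\ell\|^2\le C$ and $\E\|\bar h_\ell-T_{\ell,j}\bar h_j\|^2\le C(\ell-j)/L$. With \eqref{eq:rank}, we get $\E\|\bar h_\ell-T_{\ell,\ell_b}c_b\|^2\le C/m$ on block $b$.

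Let $D_\ell=\max_{j\le\ell}\E\|h_j-\bar h_j\|^2$, so that $D_1=o(1)$. By \eqref{eq:q}, normalizing $c_b$ moves it by at most $\|c_b-h_{\ell_b}\|+o_*(1)$. Hence $\E\|h_\ell-u_\ell\|^2\le C(D_\ell+1/m)+o(1)$ for $\ell\ge\ell_1$. For $\ell<\ell_1$ this quantity is bounded. Lemma~\ref{lem:step} gives
\[
D_{\ell+1}\le D_\ell+\frac CL\,\E\|h_\ell-u_\ell\|^2+o(1/L).
\]
By Gronwall's lemma, $\bar f=(T_L\bar h_L)_1$ satisfies $\E(f(x)-\bar f(x))^2\le C/m+o(1)$.

Write each $c_b$ in an orthonormal basis of the range of $\Pi_b$, which does not depend on $x$. Since $\psi$ is quadratic,
\[
c_b=A_bx+\sum_{b'<b}\frac{Q_{bb'}(c_{b'})}{\max(1,\|c_{b'}\|^2)},
\]
with linear maps $A_b:\R^d\to\R^r$ and quadratic maps $Q_{bb'}:\R^r\to\R^r$. The output $\bar f$ has the same form. So $\bar f$ lies in a deterministic class with $k\le mrd+m^2r^3$ real parameters.

Whether a function of this class exceeds a given level at a given point is decided by $s_m$ polynomial inequalities in the parameters, of degree at most $d_m$. Both numbers depend only on $m$. By \cite{GJ95}, the pseudo-dimension is at most $2k\log_2(8es_md_m)\le C_m(nd+n^3)$.

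Clip the functions and the labels to $[-R,R]$, and minimize the empirical squared loss. For a class bounded by $R$ with pseudo-dimension $k'$, the expected uniform deviation of this loss is at most $CR^2\sqrt{k'/P}$, by the packing bound of \cite{Hau95} and chaining. This is $o(1)$. The labels have bounded fourth moments, so clipping changes the regression function by at most $C/R^2$ in mean square. The resulting error is at most $C/m+C/R^2+o(1)$. It is an upper bound for $\cR_P$, and $m$ and $R$ are arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}(b)]
Let $f_\perp$ be the component of $f$ orthogonal to the affine functions in $L^2$ of the sphere. We first show that $\E f_\perp(x)^2\to v_2+v_+$. Choose $P'$ satisfying \eqref{eq:regime}, and let $\bar X$ be the matrix with rows $(1,x_\mu^\top)$ for $\mu\le P'$. Since $P'\gg d$, we have $\bar X^\top\bar X\succeq\frac{P'}2I$ with probability tending to one.

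Let $u$ be either $(f_\perp(x_\mu))_\mu$ or the vector $(\tilde f_\mu)_\mu$ from the proof of Theorem~\ref{thm:curve}. Given $f$ or $S$, its entries are i.i.d.\ and orthogonal to the affine functions. So $\E|\bar X^\top u|^2=O(P'd)$. The entries also have bounded fourth moments. Hence the projection of $u$ onto the columns of $\bar X$ has second moment $o(P')$. Projecting these columns out in Theorem~\ref{thm:prior} gives $\E f_\perp(x)^2=\E\tilde f_1^2+o(1)\to v_2+v_+$.

The predictor $\frac1P\sum_\mu(1+x_\mu\cdot x_0)y_\mu$ is an unbiased estimate of the affine part of $f$, with mean square error $O(d/P)$. This proves the upper bound.

For the lower bound, note that given $X$, a linear predictor lies in the span of $P$ functions that do not depend on $f$. The law of $f$ is rotation invariant. So the covariance operator of $f_\perp$ is scalar on each space of spherical harmonics of degree at least two. These spaces have dimension at least $(d-1)(d+2)/2$, so every eigenvalue is $O(d^{-2})$. A space of dimension $P$ therefore captures at most $O(P/d^2)=o(1)$ of $\E f_\perp(x)^2$.
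\end{proof}

\end{document}
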